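# A Waiting-Time Proof of the Candidate Cover Guarantee for the Reverse Top-K Sketch

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reverse top-K sketch (RTK-Sketch) of Wang, Tong, Shi and Xu selects candidate documents for a query term and then ranks them. Their main theorem asserts a constant expected cover rate for Zipf counts, given a sufficient gap-to-noise ratio, exponentially many rows and a small filtering threshold. Its proof analyzes the candidate set and treats the errors of different documents as independent. In that setting we give a shorter proof, using Chebyshev's and Markov's inequalities once each, and obtain a stronger conclusion: all K top documents are candidates with any prescribed probability below one. We extend this to documents that share fully random hash functions of range at least three. For symmetric errors, we also prove a constant cover rate for the returned list when candidates are ranked by their medians over all rows. If they are ranked only by the values left in the heaps, the claim about the returned list is false, and we give a counterexample.**

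## I. Introduction

In cross-silo federated learning to rank, one party often needs to find the $K$ documents of another party in which a term occurs most frequently. Wang et al. [1] introduced RTK-Sketch to answer this query without scanning all $n$ documents. Each of its $z$ rows offers a heap of $\alpha K$ documents. Those found in at least $\beta z$ heaps become candidates, and the $K$ candidates with the highest scores are returned.

The main guarantee for this structure is Theorem 4 of [1]. With $\eta$ denoting a gap-to-noise ratio, it asserts that the expected fraction of the true top $K$ recovered is bounded below by a constant whenever

$$z\ge(1-1/\eta^2)^{-O(n)}\quad\text{and}\quad\beta<1/\sqrt z .$$

The proof in [1] fixes a document, compares it with a competitor through two tail estimates, and multiplies over competitors. It then applies an exponential binomial tail bound and sums over documents. The final ranking of the candidates is not analyzed.

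We instead use one event that serves all the top documents together, and ask how long we must wait for it to occur often enough. Our contributions, under the Zipf and variance assumptions of [1] and with $\eta>1$, are as follows.

- For independent errors, the setting of the original proof, we prove the candidate guarantee in three short paragraphs. The bound is explicit and covers all $K$ documents simultaneously (Theorem 1).
- In an actual sketch the documents share their hash functions, so their errors are dependent. We prove the guarantee there too, for fully random hash functions of range at least three (Theorem 2).
- For symmetric errors in either model, we prove that the returned list has expected cover rate at least $1/8$ when scores are medians over all rows (Theorem 3).

These results depart from the literal statement in [1] in two ways. We require more than pairwise independent hashing, and the result on the returned list does not allow scores computed from the heaps' surviving values alone. Neither restriction can simply be dropped, as two examples show. We keep the exponential requirement on $z$, and we use none of the results of [1].

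Sec. II reviews related work and Sec. III fixes the model. Sec. IV treats the candidate set, Sec. V treats the returned list, and Sec. VI gives the counterexamples. Sec. VII concludes.

## II. Related Work

Three lines of research bear on this paper.

**Federated Learning to Rank.** Online ranking across devices is studied in [2], and [3] discusses later developments. RTK-Sketch and its cover theorem come from the cross-silo work [1], which contains the only earlier proof we know of. We take from that proof the error model and the idea of splitting the gap between ranks $K$ and $\alpha K$ at its midpoint.

**Sketching Algorithms.** Count Sketch is due to Charikar, Chen and Farach-Colton [4], who recover frequent items by making all errors smaller than a gap in the counts. Minton and Price [5] use the gap between ranks $K$ and $2K$ in the same way. They, and later Pagh and Thorup [6], analyze medians under fully random hashing using the symmetry of the errors. These works estimate coordinates from all rows, whereas RTK-Sketch discards entries in each row separately. The waiting-time estimate that we apply to it is the textbook mean of a negative binomial variable.

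**Small-Ball Probabilities.** For Gaussian errors, Šidák's inequality [7] shows that dependence cannot reduce the probability that all errors are small. Minton and Price [5, Sec. 3] bound this probability for a single Count Sketch error by pairing its nonnegative Fourier transform with a compactly supported test function. The proof of our Theorem 2 is a multivariate form of their idea, with the classical Jackson–de la Vallée Poussin kernel. Related Fourier arguments appear in discrepancy theory [8].

## III. Problem Statement

This section describes the query and then states our assumptions.

### A. The RTK-Sketch Query

Fix a query term $t$. Let $f_j(u)$ be the count of word $u$ in document $j$, and put $c_j=f_j(t)$, with $c_1\ge\dots\ge c_n$. Row $a$ has a bucket hash $h_a$ of range $w$ and a sign hash $g_a$. Its estimate of $c_j$ is

$$X_{j,a}=g_a(t)\sum_{u:\,h_a(u)=h_a(t)}g_a(u)f_j(u)=c_j+\Delta_{j,a}. \tag{1}$$

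The heap for $t$ in row $a$ keeps the $\alpha K$ documents with the largest estimates, with ties broken arbitrarily. As in the analysis of [1], we work with these unbiased estimates and leave out the privacy noise. Remark 3 covers heaps ordered by raw counters.

**Definition 1** (Candidates and Cover Rates)**.** *A document is a candidate if it occurs in at least $\beta z$ of the $z$ heaps. The query returns the $K$ candidates of highest score, or all candidates if there are fewer. We write $E_{Cand}$ for the expected fraction of documents $1,\dots,K$ that are candidates, and $E_{CR}$ for the expected fraction that are returned.*

### B. Assumptions

Throughout, $\alpha K$ is an integer, $K<\alpha K<n$, and the rows are independent and identically distributed. Following [1], with $L$ the document length parameter and $q>1$ a Zipf parameter, we assume

$$c_j=\frac{L}{jq},\qquad E[\Delta_{j,a}]=0,\qquad Var[\Delta_{j,a}]\le\sigma^2=\frac Lw . \tag{2}$$

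Define

$$\theta=\frac{c_K-c_{\alpha K}}2,\qquad \eta=\frac\theta\sigma=\frac{(\alpha-1)\sqrt{Lw}}{2\alpha Kq},\qquad \rho=1-\frac1{\eta^2}.$$

We assume $\eta>1$, as the condition on $z$ in [1] implicitly does, so $0<\rho<1$. We consider two models for the joint law of the errors in a row.

- **(M1) Independent errors.** The variables $\Delta_{1,a},\dots,\Delta_{n,a}$ are independent and otherwise arbitrary. The product over documents in the proof of [1] tacitly relies on such independence.
- **(M2) Shared hash functions.** The errors are given by (1), all values $h_a(u)$ and $g_a(u)$ are independent and uniform, and $w\ge3$. The documents may overlap arbitrarily.

## IV. Cover Rate of the Candidate Set

We first give the short proof in the original setting, and then extend it to shared hash functions.

### A. Independent Errors

**Theorem 1.** *Assume (2), $\eta>1$ and (M1), and let $0<\delta<1$. If $z\ge\rho^{-4n/\delta}$ and $0<\beta<1/\sqrt z$, then with probability at least $1-\delta$ all of the top $K$ documents are candidates. In particular, $E_{Cand}\ge1-\delta$.*

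*Proof.* Call row $a$ *clean* if $|\Delta_{j,a}|<\theta$ for all $j$. In a clean row, documents $1,\dots,K$ have estimates above $c_K-\theta=c_{\alpha K}+\theta$, and every document $j>\alpha K$ has an estimate below that value. The heap therefore contains the entire top $K$. So it suffices that $k=\lceil\beta z\rceil$ rows be clean.

By Chebyshev's inequality and (M1), a row is clean with probability $p\ge\rho^n$. Hence

$$p\ge z^{-\delta/4}. \tag{3}$$

Put $s=\sqrt z>1$, so that $k<s+1<2s$. Continue the sequence of rows indefinitely, and let $W$ count the unclean rows before the $k$-th clean one. Each clean row is preceded by $1/p-1$ new unclean rows on average. By (3) and the concavity of $x^{\delta/2}$,

$$E[W]=k\left(\frac1p-1\right)\le2s\,(s^{\delta/2}-1)\le\delta s(s-1)=\delta(z-s).$$

If fewer than $k$ of the first $z$ rows are clean, then $W\ge z-k+1>z-s$. By Markov's inequality, this has probability at most $\delta$. □

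**Remark 1.** Taking $\delta=1/2$ gives $E_{Cand}\ge1/2$ for $z\ge\rho^{-8n}$, which is the guarantee addressed by the proof in [1]. Zipf's law served only to evaluate $\theta$. The last paragraph of the proof applies to any event that occurs independently in each row with probability at least $z^{-\delta/4}$.

**Remark 2.** Theorem 4 of [1] leaves the constant in $O(n)$ open, but its proof chooses the exponent $4m$, where $m=n-\alpha K$. That exponent also suffices. Fix $i\le K$ and a row, and put $F_j(x)=Pr[X_j<x]$. Bounded nondecreasing functions $F,G$ satisfy $E[F(X)G(X)]\ge E[F(X)]E[G(X)]$, as one sees by expanding $E[(F(X)-F(X'))(G(X)-G(X'))]\ge0$ for an independent copy $X'$. Thus, under (M1), document $i$ is in the heap with probability at least

$$E\Big[\prod_{j>\alpha K}F_j(X_i)\Big]\ge\prod_{j>\alpha K}Pr[X_j<X_i]\ge\Big(1-\frac{2\sigma^2}{(2\theta)^2}\Big)^m\ge\rho^{m/2}.$$

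For $z\ge\rho^{-4m}$ this is at least $z^{-1/8}$, so the same waiting-time argument gives $E_{Cand}\ge1/2$.

### B. Shared Hash Functions

Independence between documents entered the proof of Theorem 1 only through the bound on $p$. The next result replaces that line.

**Theorem 2.** *Assume (2), $\eta>1$ and (M2), and let $0<\delta<1$. If $z\ge\rho^{-48n/\delta}$ and $0<\beta<1/\sqrt z$, then with probability at least $1-\delta$ all of the top $K$ documents are candidates.*

*Proof.* It suffices to prove $p\ge\rho^{12n}$, since (3) then follows. Drop the row index and write

$$\Delta_j=\sum_{u\ne t}f_j(u)\xi_u,\qquad \xi_u=g(t)g(u)\,\mathbb I(h(u)=h(t)).$$

The $\xi_u$ are independent. Each equals $1$ or $-1$ with probability $1/(2w)$ apiece, and is $0$ otherwise. By (2), $\sum_{u\ne t}f_j(u)^2/w\le\sigma^2$. Since $w\ge3$ and $1-x\ge e^{-2x}$ on $[0,2/3]$, every real $y$ satisfies

$$E[e^{\mathrm iy\xi_u}]=1-\frac{1-\cos y}{w}\ge e^{-y^2/w}. \tag{4}$$

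Let $\psi(x)=\max(\theta/2-|x|,0)$ and $\varphi=(\psi*\psi)/\|\psi\|_2^2$. Then $0\le\varphi\le1$, and $\varphi(x)=0$ for $|x|\ge\theta$. Moreover, $\varphi$ is the characteristic function of a symmetric variable $\omega$ with density $|\hat\psi|^2/(2\pi\|\psi\|_2^2)$. Plancherel's identity gives

$$E[\omega^2]=\frac{\|\psi'\|_2^2}{\|\psi\|_2^2}=\frac{\theta}{\theta^3/12}=\frac{12}{\theta^2}.$$

Take independent copies $\omega_1,\dots,\omega_n$, independent of the hashes, and put $y_u=\sum_j\omega_jf_j(u)$. Then

$$\frac1w\sum_{u\ne t}E[y_u^2]=\frac{12}{\theta^2}\sum_j\sum_{u\ne t}\frac{f_j(u)^2}{w}\le\frac{12n}{\eta^2}.$$

The product $\prod_j\varphi(\Delta_j)$ is at most one and vanishes on unclean rows. By (4) and Jensen's inequality,

$$p\ge E\Big[\prod_j\varphi(\Delta_j)\Big]=E\Big[e^{\mathrm i\sum_{u\ne t}y_u\xi_u}\Big]\ge E\Big[e^{-\sum_{u\ne t}y_u^2/w}\Big]\ge e^{-12n/\eta^2}\ge\rho^{12n}.\qquad□$$

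**Remark 3.** Algorithm 4 of [1] orders each heap by raw counters, without the factor $g_a(t)$. The candidate guarantee survives this with a smaller constant. Count only clean rows with $g_a(t)=1$. This sign is independent of the $\xi_u$, so $p$ is halved, and $\delta=1/2$ gives $p\ge z^{-1/8}/2$. The waiting-time argument bounds the failure probability by $2/(p(\sqrt z-1))$, which is below $1/2$ for $z\ge512$. For $z<512$, all rows are of this kind with probability $p^z$, which is at least a positive absolute constant.

## V. Cover Rate of the Returned List

We now include the final ranking. Score candidate $j$ by the usual Count Sketch estimate

$$M_j=\operatorname{median}(X_{j,1},\dots,X_{j,z}), \tag{5}$$

averaging the two central values when $z$ is even. This requires the owner to retain or recompute the estimates of the candidates, of which there are at most $\alpha K/\beta$.

**Theorem 3.** *Assume (2), $\eta>1$ and $0<\beta<1/\sqrt z$. Suppose either that (M1) holds with symmetric errors and $z\ge\rho^{-32n}$, or that (M2) holds and $z\ge\rho^{-384n}$. If candidates are scored by (5), then $E_{CR}\ge1/8$.*

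*Proof.* The errors are symmetric in both cases. Put $\tau=2c_{K+1}$ and fix $i\le\lceil K/2\rceil$. By Zipf's law, $c_i\ge\tau$, and every $j>K$ satisfies

$$\tau-c_j\ge c_{K+1}\ge c_K/2>\theta .$$

Document $i$ is returned if it is a candidate, $M_i\ge c_i$, and $M_j<\tau$ for all $j>K$. The first condition fails with probability at most $1/8$, by Theorem 1 or 2. The second fails with probability at most $1/2$, by symmetry.

For the third, fix $j>K$ and let $Y$ count the rows with $\Delta_{j,a}\ge\theta$. By symmetry and Chebyshev's inequality, $Y$ is binomial with success probability at most $1/(2\eta^2)=(1-\rho)/2$. The event $M_j\ge\tau$ forces $Y\ge z/2$, so

$$Pr[M_j\ge\tau]\le\frac{Var[Y]}{(z\rho/2)^2}\le\frac{2}{\eta^2z\rho^2}\le\frac1{15n}.$$

The last step uses $z\rho^2\ge\rho^{-30n}\ge(1+1/\eta^2)^{30n}\ge30n/\eta^2$. A union bound shows that the third condition fails with probability at most $1/15$.

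Each of the first $\lceil K/2\rceil$ documents is therefore returned with probability at least $1-\frac18-\frac12-\frac1{15}>\frac14$. □

## VI. Limits of the Guarantee

The following examples explain our two departures from the wording of [1]. Both take $K=1$ and $\alpha=2$.

### A. Ranking by Stored Values

Read literally, Algorithm 5 of [1] takes the median of only those estimates that remain in the heaps. This favors a document that enters a heap only when its error is large.

**Example 1.** Let $n=4$, $L=w=100$ and $q=25/3$, so the counts are $12,6,4,3$ and $\eta=3$. Besides its copies of $t$, each document contains ten copies of a word that occurs in no other document. With fully random hashing, the errors are independent, identically distributed and symmetric, with variance $1=L/w$. Thus (2), (M1) and (M2) all hold.

In a row where at most one of the four words collides with $t$, document 4 enters the heap exactly when its own word contributes $+10$. Its estimate is then $13$. This event has probability $0.99^3/200>0.004$, while two or more collisions have probability at most $6/100^2=0.0006$. With probability $0.99^4>1/2$ there is no collision, and document 1 is stored with estimate $12$.

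Let $z\to\infty$ with any $0<\beta<1/\sqrt z$. By the law of large numbers, with probability tending to one, document 4 is a candidate with stored median $13$ and document 1 has stored median $12$. Hence $E_{CR}\to0$, although the conditions on $z$ and $\beta$ hold for all large $z$.

One can also fill every document to length exactly $L$ with new words of frequency one. The variances remain at most $2L/w$, and the same argument applies for any sufficiently large fixed $w$.

### B. Pairwise Independent Hashing

The data structure in [1] is specified with pairwise independent hash functions. Together with (2), this does not suffice even for the candidate guarantee.

**Example 2.** Take the vocabulary $\mathbb F_2^{10}$, with $n=2^{10}$ and $w=2^7$. In each row, let $(h,g)$ be a uniformly random affine map to $\mathbb F_2^7\times\mathbb F_2$, reading the last bit as a sign. This family is pairwise independent.

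Put $c_1=n!$, $L=4c_1^2$ and $q=4c_1$. Document 1 contains only $t$. Assign the other $n-1$ words bijectively to the other documents, and give each such document $2c_1$ copies of its word in addition to its $c_1/j$ copies of $t$. Then (2) holds and $\eta=\sqrt2$.

Every linear map $\mathbb F_2^{10}\to\mathbb F_2^8$ has a kernel with at least four elements. So in every row, at least three other words have the same bucket and sign as $t$, and their documents have estimates above $c_1$. Document 1 never enters a heap, and $E_{Cand}=0$ for every $z$ and every $\beta>0$.

## VII. Conclusion

Under the assumptions of the original analysis, the candidate guarantee of RTK-Sketch follows from the expected waiting time for clean rows. One further estimate extends it to shared, fully random hash functions of range at least three. For symmetric errors, the guarantee carries over to the returned list when scores use all rows, and it can fail when they use only the stored values. All of these bounds require exponentially many rows, so they do not explain the good performance reported in [1] for small sketches.
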